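# Within-Orbit Energy Bisection: Metropolis-Adjusted HMC Samples Well-Conditioned Log-Concave Targets from a Cold Start at Cost $\tilde O(d^{1/3})$

Claude

*Autonomous unpublished manuscript*

## Abstract

The WALNUTS sampler monitors the energy error inside a Hamiltonian orbit, chooses an integrator at random at every step, and enters the probabilities of these choices in its weights. We show that such probabilities can be designed to cancel the energy error. Our sampler places a momentum kick within each step by a randomized bisection on values of the log density, and it is exactly reversible.

Suppose the potential is $C^2$, strongly convex and gradient-Lipschitz on $\mathbb R^d$, with condition number $\kappa$. From every point whose potential is within $O(d)$ of the minimum, including the mode, the chain reaches total variation distance $\varepsilon$ using $\kappa^{4/3}d^{1/3}\operatorname{polylog}(\kappa d/\varepsilon)$ evaluations of the potential and its gradient. The best earlier cold-start bound we know for a Metropolis-adjusted gradient sampler under these assumptions is linear in $d$.

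A single transition already achieves distance $1/4$. We prove that a Metropolis sampler whose proposal uses only gradients needs $\Omega(\sqrt d)$ evaluations to match this in any fixed number of transitions.

## 1 Introduction & Motivation

**Metropolis Adjustment and the Transient Phase.** Hamiltonian Monte Carlo (HMC) samples from $\mu\propto e^{-U}$ by integrating Hamilton's equations numerically and applying a Metropolis test to the energy error. The test makes $\mu$ invariant whether or not the step size was chosen well. Its price is highest before the chain reaches equilibrium [13].

For the standard Gaussian, a leapfrog orbit with step size $h$ from $\theta$ to $\theta'$ has energy error $h^2(|\theta'|^2-|\theta|^2)/8$. This is of order $h^2\sqrt d$ in equilibrium, but of order $h^2d$ on an orbit from the mode to the bulk. The admissible step size therefore falls from $d^{-1/4}$ to $d^{-1/2}$.

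**Within-Orbit Adaptation.** Cold starts are one of the test cases for WALNUTS, introduced by Bou-Rabee, Carpenter, Kleppe and Liu [6]. On each interval of a fixed macro grid, WALNUTS refines the leapfrog step until the energy error passes a threshold, and then randomizes the refinement. Each macro step multiplies the weight of the orbit by

$$
e^{-\text{energy error}}\times\frac{\text{probability of the choice, made backward}}{\text{probability of the choice, made forward}}. \tag{1}
$$

Their experiments suggest that a single tuning can then serve both the transient and the stationary phase. This raises a complexity question: can watching the energy inside the orbit lower the cost of a cold start by a power of $d$?

**The Limitations of a Threshold.** A threshold aims to keep the first factor in (1) near one, and the second factor is the price of having adapted. On the Gaussian orbit above, making the first factor of order one by uniform refinement brings the step size back to $d^{-1/2}$. However, the Metropolis test sees only the product of the two factors.

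**Introducing Energy Bisection.** We use a family of integrators indexed by the time $u\in(0,1)$ of a kick inside the step. The energy error, as a function of $u$, has an approximate antiderivative that can be read off from values of $U$. Its average over a dyadic interval is therefore cheap to compute.

We choose $u$ by bisection, favoring at each level the half with the lower average error. The forward probability of $u$ is then approximately $e^{-\text{error}/2}$ times a factor that is even in the error. Time reversal changes the sign of the error, so the two factors in (1) cancel. We call the resulting sampler energy-bisection HMC (EBHMC).

**Main Contributions.**

- **Cancellation of the energy error.** EBHMC is reversible for every positive $C^1$ target density (Theorem 2). If $\nabla U$ is $1$-Lipschitz, the logarithm of (1) is $O\big(h^4\log(1/h)(|\rho|^2+|\nabla U(\theta)|^2)\big)$ at every state $(\theta,\rho)$ and for every outcome of the bisection (Theorem 3). This needs neither convexity nor equilibrium.

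- **Mixing from a cold start.** Suppose $U\in C^2$ and $\kappa^{-1}I\preceq\nabla^2U\preceq I$. From every $\theta$ with $U(\theta)-\min U=O(d)$, EBHMC mixes to accuracy $\varepsilon$ at cost $\tilde O(\kappa^{4/3}d^{1/3})$ (Theorem 4). Here $\tilde O$ hides powers of $\log(\kappa d/\varepsilon)$. The chain is time-homogeneous and has no unadjusted warmup.

- **A separation from gradient-only proposals.** One EBHMC transition comes within $1/4$ of such a target. If a Metropolis sampler consults $U$ itself only in the final test, then matching this in $k$ transitions takes $\Omega(2^{-k}\sqrt{d/k})$ evaluations per transition, already for $\kappa=3$ (Theorem 5).

**Tuning Considerations.** The parameters in Theorem 4 depend on $d$, the Hessian bounds, the accuracy and an upper bound on the initial potential. Wrong values can slow the chain but cannot bias it. We work in exact arithmetic and do not optimize constants.

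**Related Work.** Under Hessian bounds alone, the Metropolis-adjusted Langevin algorithm (MALA) mixes in $\tilde O(\kappa d)$ steps from a Gaussian centered at the mode [11, 17], and in $\tilde O(\kappa\sqrt d)$ steps from a warm start [26]. Lee, Shen and Tian [18] showed that the first bound is essentially tight from exponentially warm starts. They also showed that leapfrog HMC with fixed parameters has worst-case relaxation cost $\tilde\Omega(\kappa\sqrt d)$.

Recent bounds for Metropolis-adjusted kinetic samplers assume a Lipschitz Hessian. Bou-Rabee [4, 5] obtains $d^{3/4}$. Oberdörster [20] obtains $d^{1/4}$ under a Frobenius-norm condition, from starts in a high-probability set. These results depend on $\kappa$ more favorably than ours.

Another route is to leave the class of Metropolis chains, either for a warmup [1, 28] or altogether [9, 10]. This gives exponents as good as ours or better. With unrestricted computation, $d^{o(1)}$ queries suffice for well-conditioned targets at constant accuracy [21]. Our result concerns what one Metropolis-adjusted chain can do by itself, and it is not a record for unrestricted query complexity.

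Tran, Kleppe and Bou-Rabee [25] refine WALNUTS so that its forward and backward choices agree more often. We instead make their probabilities differ by a prescribed amount.

Several ingredients are borrowed. Offsetting a Boltzmann factor by selection probabilities underlies configurational-bias Monte Carlo [24] and locally balanced proposals [27], and our binary choices use Barker's rule [3, 19]. Random kick times come from randomized midpoint methods [8, 23], and the displaced kick from the simplified Takahashi–Imada method [16]. Testing a whole Langevin trajectory at once follows [22], and the steering argument in Section 4.3 follows [2, 15]. To our knowledge, the bisection, the resulting pointwise cancellation and the separation are new.

**Organization of Paper.** Section 2 fixes notation. Section 3 defines EBHMC and proves reversibility and cancellation. Section 4 proves the mixing bound, Section 5 proves the separation, and Section 6 lists open questions.

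## 2 Preliminaries

### 2.1 Notation and Assumptions

Write $z=(\theta,\rho)$, $F=-\nabla U$, $H(z)=U(\theta)+|\rho|^2/2$ and $\hat\mu=\mu\otimes\mathcal N(0,I)$. Let $\varphi_t$ be the Hamiltonian flow and let $\mathcal F(\theta,\rho)=(\theta,-\rho)$. The letters $C,c$ and the symbol $O(\cdot)$ denote universal constants and bounds. The step size satisfies $0<h\le1/4$. Set

$$
R(z)=\big(|\rho|^2+|F(\theta)|^2\big)^{1/2},\qquad |z|_\tau=|\theta|/\tau+|\rho| .
$$

Suppose $F$ is $1$-Lipschitz. Then $R$ is $1$-Lipschitz, and $R(\varphi_tz)\le e^{|t|}R(z)$. If two trajectories initially differ by $(x,v)$, Grönwall's inequality shows that at time $\pm h$ they differ by

$$
\big(x\pm hv+O(h^2(|x|+h|v|)),\ \ v+O(h(|x|+h|v|))\big). \tag{2}
$$

For mixing we assume more.

**Assumption A.** $U\in C^2(\mathbb R^d)$, $\kappa^{-1}I\preceq\nabla^2U\preceq I$, and $\min U=U(0)=0$.

Any $C^2$ potential with condition number $\kappa$ has this form after translating, rescaling and adding a constant. The algorithm does not use the minimizer. Assumption A gives $R^2\le2H$. Integration by parts gives $\int|F|^2d\mu\le d$ and $\int|\theta|^2d\mu\le\kappa d$. Comparison with Gaussians and Markov's inequality for $e^{H/2}$ give

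$$
\int e^{-U}\le(2\pi\kappa)^{d/2},\qquad \hat\mu(H>t)\le(4\kappa)^{d/2}e^{-t/2}. \tag{3}
$$

### 2.2 Auxiliary Variables and Involutions

**Theorem 1** (e.g., [7]). *Let $\pi(\theta,v)=e^{-U(\theta)}p(v\mid\theta)$, where $p$ is a conditional probability density. Let $\Psi$ be an involution that preserves the reference measure on pairs $(\theta,v)$. Draw $v\sim p(\cdot\mid\theta)$ and move to the first component of $\Psi(\theta,v)$ with probability $\min(1,\pi\circ\Psi/\pi)$. The resulting kernel is reversible with respect to $\mu$.*

### 2.3 Idealized Case: Exact Flow with Partial Refreshment

Let $\alpha=1-2h$ and

$$
\mathcal O_\zeta(\theta,\rho)=\big(\theta,\ \alpha\rho+\sqrt{1-\alpha^2}\,\zeta\big).
$$

For $\zeta\sim\mathcal N(0,I)$, both $\mathcal O_\zeta$ and $\varphi_h$ preserve $\hat\mu$. Their composition contracts in the norm $|z|_*^2=|\theta|^2+|\theta+\rho|^2$ of [12].

**Lemma 1.** *Under Assumption A, for all $z,\tilde z,\zeta$,*

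$$
|\mathcal O_\zeta\varphi_hz-\mathcal O_\zeta\varphi_h\tilde z|_*^2\le e^{-h/(2\kappa)}|z-\tilde z|_*^2 .
$$

*Proof.* The difference $(x,v)$ of the two flows solves $\dot x=v$, $\dot v=-S_tx$, with $S_t$ symmetric and $\kappa^{-1}I\preceq S_t\preceq I$. Put $\beta=1-2t$, $y=x+\beta v$ and $\Gamma=|x|^2+|y|^2$. Then $\Gamma(h)$ and $\Gamma(0)$ are the two squared norms in the statement. For $t\le h$,

$$
\dot\Gamma=-2\beta|v|^2-2\beta\,y\cdot S_tx=-2\beta|v|^2-\beta\big(y\cdot S_ty+x\cdot S_tx-\beta^2v\cdot S_tv\big)\le-\Gamma/(2\kappa).\qquad\square
$$

## 3 Energy-Bisection HMC

### 3.1 An Integrator with a Variable Kick Time

For $u\in(0,1)$, define $\Phi_u(\theta,\rho)=(\theta',\rho')$ by

$$
\begin{aligned}
\rho^{(1)}&=\rho+(u-\tfrac12)hF(\theta), & \theta^{(1)}&=\theta+uh\rho^{(1)},\\
\rho^{(2)}&=\rho^{(1)}+hF\big(\theta^{(1)}+\tfrac12u(1-u)h^2F(\theta^{(1)})\big), & \theta'&=\theta^{(1)}+(1-u)h\rho^{(2)},\\
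\rho'&=\rho^{(2)}-(u-\tfrac12)hF(\theta').
\end{aligned}
$$

Each of the five updates is a shear, so $\Phi_u$ is a volume-preserving bijection. Reading the updates backward gives

$$
\Phi_u^{-1}=\mathcal F\circ\Phi_{1-u}\circ\mathcal F. \tag{4}
$$

The three kicks form a quadrature rule whose error functional is

$$
\mathcal Q_uf=f(u)+(u-\tfrac12)\big(f(0)-f(1)\big)-\int_0^1f .
$$

This functional annihilates affine functions. It also satisfies $|\mathcal Q_uf|\le3\sup|f|$, $\int_0^1\mathcal Q_uf\,du=0$ and $\mathcal Q_{1-u}f=\mathcal Q_u[f(1-\cdot)]$.

### 3.2 Kick Time Selection by Bisection

Given $z$, define for $s\in[0,1]$

$$
\gamma_z(s)=\theta+sh\rho+\tfrac12s^2h^2F(\theta),\qquad W=U\circ\gamma_z,\qquad q_z(s)=\mathcal Q_s(-W').
$$

Lemma 3 will show that $q_z(u)$ predicts the energy error of $\Phi_u$. The average of $q_z$ over $I=[s,t]$ is

$$
q_z(I)=W(1)-W(0)-\frac{W(t)-W(s)}{t-s}+\frac{s+t-1}{2}\big(W'(1)-W'(0)\big).
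$$

Fix the depth $m=\lceil2\log_2(1/h)\rceil$. The kick time is drawn as follows.

1. **Initialization.** Set $I_0=[0,1]$.
2. **Bisection.** For $k=1,\dots,m$, let $I_k$ be one of the two halves $J$ of $I_{k-1}$, chosen with probability proportional to $e^{-q_z(J)/2}$.
3. **Output.** Return the midpoint $u$ of $I_m$.

Each level needs one new value of $U$. Let $\mathcal U$ be the set of the $2^m$ possible outputs, which is invariant under $u\mapsto1-u$.

Put $\eta_k=q_z(I_k)-q_z(I_{k-1})$. The other half has increment $-\eta_k$, so the $k$-th choice has probability $e^{-\eta_k/2}/(2\cosh(\eta_k/2))$. Since $q_z(I_0)=0$, the output has law

$$
p(u\mid z)=2^{-m}\,e^{-q_z(I_m)/2}\prod_{k=1}^m\frac1{\cosh(\eta_k/2)} . \tag{5}
$$

As in (1), the weight of the step is

$$
\omega(z,u)=e^{H(z)-H(\Phi_uz)}\,\frac{p(1-u\mid\mathcal F\Phi_uz)}{p(u\mid z)} . \tag{6}
$$

A step and its weight cost at most six gradients and $2m+4$ values of $U$.

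### 3.3 The Transition and Its Reversibility

Given $h$, an integer $n\ge1$ and $\sigma>0$, a transition from $\theta$ proceeds as follows. The variables $\xi,\xi',\rho_0,\zeta_j$ are independent standard Gaussians.

1. **Initialization.** Set $z_0=(\theta+\sigma\xi,\rho_0)$.
2. **Orbit construction.** For $j=0,\dots,n-1$, draw $u_j\sim p(\cdot\mid z_j)$ and set $z_{j+1}=\mathcal O_{\zeta_j}\Phi_{u_j}z_j$.
3. **Proposal.** Writing $z_j=(\theta_j,\rho_j)$, set $\theta^*=\theta_n+\sigma\xi'$.
4. **Metropolis correction.** Move to $\theta^*$ with probability $\min(1,\Omega)$, and otherwise stay at $\theta$, where
$$
\Omega=e^{U(\theta)-U(\theta_0)}\,e^{U(\theta_n)-U(\theta^*)}\prod_{j<n}\omega(z_j,u_j).
$$

Denote this kernel by $P$, and let $a(\theta,\theta^*)$ be the Lebesgue density of its accepted moves.

**Theorem 2.** *Let $U\in C^1$ with $e^{-U}$ integrable. For all parameter values, $P$ is reversible with respect to $\mu$, and $e^{-U(\theta)}a(\theta,\theta^*)$ is symmetric.*

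*Proof.* Write $\Phi_{u_j}z_j=(\theta_{j+1},\rho_j^+)$. Take $\theta_0$, $(\rho_j,u_j)_{j<n}$ and $\theta^*$ as the auxiliary variables. Let $\Psi$ exchange $\theta$ and $\theta^*$, replace $\theta_0$ by $\theta_n$, and replace $(\rho_j,u_j)$ by $(-\rho^+_{n-1-j},1-u_{n-1-j})$. By (4), $\Psi$ is an involution.

For fixed kick times, the map

$$
(\theta_0,\rho_0,\dots,\rho_{n-1})\mapsto(\theta_n,\rho_0^+,\dots,\rho_{n-1}^+)
$$

applies $\Phi_{u_j}$ successively to the position and the $j$-th momentum. Hence $\Psi$ preserves the product of Lebesgue and counting measures.

The refreshment density $o$ satisfies $e^{-|\rho|^2/2}o(\rho,\rho')=e^{-|\rho'|^2/2}o(-\rho',-\rho)$. Therefore

$$
\frac{\pi\circ\Psi}{\pi}=e^{U(\theta)-U(\theta^*)}\prod_{j<n}e^{(|\rho_j|^2-|\rho_j^+|^2)/2}\,\frac{p(1-u_j\mid\mathcal F\Phi_{u_j}z_j)}{p(u_j\mid z_j)}=\Omega,
$$

and Theorem 1 applies. Integrating $\min(\pi,\pi\circ\Psi)$ over all variables except $\theta$ and $\theta^*$ gives the symmetry for every pair $(\theta,\theta^*)$. $\square$

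### 3.4 Cancellation of the Energy Error

In this subsection we assume only that $F$ is $1$-Lipschitz. Fix $z$ and abbreviate

$$
R=R(z),\qquad\gamma=\gamma_z,\qquad F_0=F(\theta),\qquad f=F\circ\gamma-F_0,\qquad g=\gamma'\cdot f .
$$

Since $|\gamma'|\le ChR$, the function $f$ has supremum and Lipschitz constant at most $ChR$. Since $\gamma'\cdot F_0$ is affine, $q_z(s)=\mathcal Q_sg$.

**Lemma 2.** *The function $q_z$ has supremum and Lipschitz constant at most $Ch^2R^2$. If $\tilde\gamma$ is a quadratic curve with $|\tilde\gamma-\gamma|+|\tilde\gamma'-\gamma'|\le r$ on $[0,1]$, then*

$$
\sup_s\big|\mathcal Q_s(\tilde\gamma'\cdot F\circ\tilde\gamma)-q_z(s)\big|\le Cr(hR+r). \tag{7}
$$

*In particular,*

$$
\sup_s|q_{\tilde z}(s)-q_z(s)|\le Ch^2\,|\tilde z-z|_h\,\big(R+|\tilde z-z|_h\big). \tag{8}
$$

*Proof.* The first claim holds for $g$, and hence for $s\mapsto\mathcal Q_sg$. In (7) we may subtract the affine function $\tilde\gamma'\cdot F_0$. The difference of the two integrands is then

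$$
(\tilde\gamma'-\gamma')\cdot(F\circ\tilde\gamma-F_0)+\gamma'\cdot(F\circ\tilde\gamma-F\circ\gamma)=O\big(r(hR+r)\big).
$$

For (8), take $\tilde\gamma=\gamma_{\tilde z}$ and $r=Ch|\tilde z-z|_h$. $\square$

**Lemma 3.** *Let $z'=\Phi_uz$ and $e(z,u)=\Phi_uz-\varphi_hz$. Then:*

*(a)* $H(z')-H(z)=q_z(u)+O(h^4R^2)$.

*(b)* $q_{\mathcal Fz'}(1-s)=-q_z(s)+O(h^4R^2)$ *for every $s\in[0,1]$.*

*(c)* $|e(z,u)|_h\le Ch^2R$, *and* $\big|2^{-m}\sum_{u\in\mathcal U}e(z,u)\big|_h\le Ch^4R$.

*Proof.* Because $u(u-\frac12)+\frac12u(1-u)=\frac12u^2$, the middle kick evaluates $F$ at $\gamma(u)+O(h^3R)$. Substituting gives

$$
\begin{aligned}
\theta'&=\gamma(1)+h^2(1-u)f(u)+O(h^5R),\\
\rho'&=\rho+hF_0+h\big(f(u)-(u-\tfrac12)f(1)\big)+O(h^4R).
\end{aligned} \tag{9}
$$

(a) From (9),

$$
\begin{aligned}
U(\theta')&=W(1)-h^2(1-u)F_0\cdot f(u)+O(h^4R^2),\\
\tfrac12|\rho'|^2-\tfrac12|\rho|^2&=h\rho\cdot F_0+\tfrac12h^2|F_0|^2+h(\rho+hF_0)\cdot\big(f(u)-(u-\tfrac12)f(1)\big)+O(h^4R^2).
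\end{aligned}
$$

Also $W(1)-W(0)=-h\rho\cdot F_0-\frac12h^2|F_0|^2-\int_0^1g$. Add these and use $\gamma'(s)=h(\rho+shF_0)$. The energy error is

$$
g(u)-(u-\tfrac12)g(1)-\int_0^1g+O(h^4R^2).
$$

Since $g(0)=0$, the main term is $\mathcal Q_ug$.

(b) Let $\tilde\gamma(s)=\gamma_{\mathcal Fz'}(1-s)$. By (9), $\tilde\gamma(1)=\gamma(1)+O(h^3R)$ and

$$
\tilde\gamma'(s)=h\rho'-(1-s)h^2F(\theta')=\gamma'(s)+O(h^3R).
$$

The reflection identity for $\mathcal Q$ gives $q_{\mathcal Fz'}(1-s)=-\mathcal Q_s(\tilde\gamma'\cdot F\circ\tilde\gamma)$. Apply (7) with $r=Ch^3R$.

(c) The exact position at time $sh$ is $\gamma(s)+O(h^3R)$. Integrating the force along it gives

$$
\varphi_hz=\Big(\gamma(1)+h^2\!\int_0^1(1-s)f(s)\,ds+O(h^5R),\ \ \rho+hF_0+h\!\int_0^1f+O(h^4R)\Big).
$$

Comparison with (9) proves the first bound. For the second, $u-\frac12$ averages to zero over $\mathcal U$. The averages of $f(u)$ and $(1-u)f(u)$ over $\mathcal U$ differ from their integrals by $O(2^{-m}hR)=O(h^3R)$. $\square$

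**Theorem 3.** *If $\nabla U$ is $1$-Lipschitz and $h\le1/4$, then for every $z\in\mathbb R^{2d}$ and every $u\in\mathcal U$,*

$$
|\log\omega(z,u)|\le C\,m\,h^4R(z)^2 .
$$

*Proof.* The bisection from $\mathcal Fz'$ returns $1-u$ exactly when it visits the reflected intervals $1-I_k$. By Lemma 3(b), its increments are $-\eta_k+O(h^4R^2)$ and its final average is $-q_z(I_m)+O(h^4R^2)$. The function $\log\cosh$ is even and $1$-Lipschitz, so (5) gives

$$
\log\frac{p(1-u\mid\mathcal Fz')}{p(u\mid z)}=q_z(I_m)+O(mh^4R^2).
$$

By Lemma 2 and $2^{-m}\le h^2$, we have $q_z(I_m)=q_z(u)+O(h^4R^2)$. By Lemma 3(a), this term cancels the energy error in (6). $\square$

## 4 Mixing from a Cold Start

Theorem 3 shows that proposals are accepted, and it remains to show that they are good. The difficulty is that bisection biases the kicks. We show that the bias is small when the orbit is close to equilibrium in relative entropy, and that a small bias brings the orbit closer to equilibrium. When $\kappa h^3d$ is small, up to logarithms, these two estimates combine into a contraction.

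### 4.1 Parameters and Confinement

Assumption A holds throughout this section. Let $E_0\ge0$ bound the initial potential, and let $\varepsilon\in(0,1/2]$. Take an energy level $E\ge A$ such that

$$
E\ge A\big(d\Lambda+E_0+\log(1/\varepsilon)\big),\qquad\text{where }\Lambda=\log(\kappa E), \tag{10}
$$

and set

$$
h=\delta\,(\kappa E\Lambda^2)^{-1/3},\qquad n=\lceil32\kappa\Lambda/h\rceil,\qquad\sigma=\frac1{200\sqrt E}. \tag{11}
$$

Here $\delta$ is a sufficiently small universal constant, and $A$ is a sufficiently large one chosen after $\delta$. The constants $C$ below depend on neither. Put $\lambda=h^3E$. Since $\log(1/h)\le\Lambda+\log(1/\delta)$,

$$
\kappa\lambda\le\delta^3,\qquad\lambda\log(1/h)\le\delta,\qquad mnh\lambda\le\delta. \tag{12}
$$

Until Theorem 4, we study one transition from a point of $\mathcal S=\{U\le E/8\}$.

**Lemma 4.** *With probability at least $0.98$, $H(z_j)\le E$ for all $j\le n$.*

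*Proof.* The event $|\xi|^2\le100d$ has probability at least $0.99$. On it, $U(\theta_0)\le2U(\theta)+\sigma^2|\xi|^2\le E/4+1$. By (3), the law of $z_0$ restricted to this event is at most $M\hat\mu$, where $M=(\kappa/\sigma^2)^{d/2}e^{E/4+1}$.

For $\phi\ge0$, Theorem 3 and the substitution $z'=\Phi_uz$ give

$$
\int_{H\le E}\sum_up(u\mid z)\,\phi(\Phi_uz)\,\hat\mu(dz)\le e^{Cmh\lambda}\int\sum_up(1-u\mid\mathcal Fz')\,\phi(z')\,\hat\mu(dz')=e^{Cmh\lambda}\int\phi\,d\hat\mu .
$$

Refreshment preserves $\hat\mu$. By induction and (12), the law of $z_j$, further restricted to $\{H(z_i)\le E\text{ for all }i<j\}$, is at most $2M\hat\mu$. By (3), the probability of failure is at most

$$
0.01+2(n+1)M(4\kappa)^{d/2}e^{-E/2}.
$$

By (10), this is at most $0.02$ when $A$ is large. $\square$

We may therefore work with a truncated orbit that follows the exact flow above energy $E$. We couple it to a stationary ideal chain through the same refreshment noise:

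$$
\begin{aligned}
X_0&=z_0, & X_{j+1}&=\mathcal O_{\zeta_j}(\varphi_hX_j+e_j), & e_j&=\mathbf 1\{H(X_j)\le E\}\,e(X_j,u_j),\\
Y_0&\sim\hat\mu, & Y_{j+1}&=\mathcal O_{\zeta_j}\varphi_hY_j .
\end{aligned}
$$

Here $u_j\sim p(\cdot\mid X_j)$, and $Y_0$ is independent of the other random inputs. Let $\mathcal G_j$ be generated by $X_0$, $Y_0$ and $(u_i,\zeta_i)_{i<j}$. Define

$$
b_j=\mathbb E[e_j\mid\mathcal G_j],\qquad B_j=h^{-2}\,\mathbb E|b_j|_h^2,\qquad w_j=\mathbb E|X_j-Y_j|_*^2 .
$$

Lemma 3(c) gives $|e_j|_h^2\le Ch\lambda$, and hence $B_j\le CE$. The noise $\zeta_j$ cancels in $X_{j+1}-Y_{j+1}$, and $e_j-b_j$ is conditionally centered. Lemma 1 and Young's inequality with parameter $h/(4\kappa)$ therefore give

$$
w_{j+1}\le e^{-h/(4\kappa)}w_j+Ch(\kappa B_j+\lambda),\qquad w_0\le C\kappa E. \tag{13}
$$

### 4.2 The Selection Bias Near Equilibrium

Let $V(z)=2^{-m}\sum_{u\in\mathcal U}q_z(u)^2$ and $G=\{R\le3\sqrt E\}$. Lemma 2 bounds $V$ on $G$ only by $Ch^4E^2$. The next lemma gains a factor $E$ in equilibrium. It applies the identity $\mathbb E e^{-\Delta H}=1$ for volume-preserving maps [14] to iterates of the local error.

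**Lemma 5.** $\displaystyle\int\exp\big(c\,\mathbf 1_GV/(h\lambda)\big)\,d\hat\mu\le C$.

*Proof.* Fix $u$ and let $T=\varphi_{-h}\circ\Phi_u$, a volume-preserving bijection. By Lemma 3 and (2),

$$
|Tz-z|_h\le Ch^2R(z),\qquad H(Tz)-H(z)=q_z(u)+O(h^4R(z)^2).
$$

Since $R$ is $1$-Lipschitz and $h$ is small, $R(T^{\pm1}z)\le(1+Ch^2)R(z)$. For integers $|t|\le h^{-2}+1$, it follows that $R(T^tz)\le CR(z)$ and $|T^tz-z|_h\le C|t|h^2R(z)$. Summing the energy errors and using (8) gives

$$
H(T^tz)-H(z)=t\,q_z(u)+O(t^2h^4R(z)^2).
$$

Because $\int e^{H-H\circ T^t}d\hat\mu=1$, we obtain $\int_Ge^{tq_z(u)}\hat\mu(dz)\le e^{Ct^2h\lambda}$ for these integers, of either sign.

For real $|t|\le h^{-2}$, use $e^{tq}\le e^{\lfloor t\rfloor q}+e^{\lceil t\rceil q}$ and $h\lambda\le1$. For $|t|>h^{-2}$, Lemma 2 gives $|tq_z(u)|\le Ct^2h\lambda$ on $G$. Thus

$$
\int_Ge^{tq_z(u)}\hat\mu(dz)\le Ce^{Ct^2h\lambda}\qquad\text{for all }t\in\mathbb R .
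$$

Averaging over $t\sim\mathcal N(0,2c/(h\lambda))$ with $c$ small gives $\int_Ge^{cq_z(u)^2/(h\lambda)}\hat\mu(dz)\le C$. Jensen's inequality over $u\in\mathcal U$ completes the proof. $\square$

We measure the distance of $X_j$ from equilibrium by

$$
\mathcal K_j=\inf_Z\Big\{\mathrm{KL}(\operatorname{law}Z\,\|\,\hat\mu)+h^{-1}\,\mathbb E|X_j-Z|_h^2\Big\},
$$

where the infimum runs over random variables $Z$ coupled with $X_j$.

**Lemma 6.** $B_j\le C\lambda^2(1+\mathcal K_j)$.

*Proof.* Fix $z$ with $H(z)\le E$. Under the uniform law on $\mathcal U$, the sequence $q_z(I_k)$ is a martingale starting at zero. By (5) and $\log\cosh x\le x^2/2$,

$$
\mathrm{KL}\big(\mathrm{Unif}\,\|\,p(\cdot\mid z)\big)\le\tfrac18\sum_k\mathbb E_{\rm Unif}\,\eta_k^2=\tfrac18\,\mathbb E_{\rm Unif}\,q_z(I_m)^2\le C\big(V(z)+(h\lambda)^2\big).
$$

Pinsker's inequality and Lemma 3(c) now give

$$
|b_j|_h^2\le Ch\lambda\,\big(h\lambda+\mathbf 1\{H(X_j)\le E\}\,V(X_j)\big). \tag{14}
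$$

If $H(x)\le E$, then for every $z$,

$$
V(x)\le2\cdot\mathbf 1_G(z)V(z)+Ch\lambda\,|x-z|_h^2 . \tag{15}
$$

Indeed, when $|x-z|_h\le\sqrt E$ we have $z\in G$, and (8) applies. Otherwise $V(x)\le Ch^4E^2$ is bounded by the last term.

Finally, Lemma 5 and the entropy inequality $\int\phi\,d\nu\le\mathrm{KL}(\nu\|\hat\mu)+\log\int e^\phi d\hat\mu$ give

$$
\mathbb E[\mathbf 1_G(Z)V(Z)]\le Ch\lambda\big(1+\mathrm{KL}(\operatorname{law}Z\,\|\,\hat\mu)\big).
$$

Combine this with (14) and (15), and take the infimum over $Z$. $\square$

### 4.3 Steering the Ideal Chain

We next bound $\mathcal K_j$ by steering the ideal chain toward $X_j$ through its refreshment noise. Correcting every error at once would cost too much entropy. We instead let the centered errors cancel within blocks, whose lengths halve as time $j$ approaches.

**Lemma 7.** *There is an integer $n_*$ with $1\le n_*\le1/h$ such that, for all $j\ge n_*$,*

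$$
\mathcal K_j\le C\Big(w_{j-n_*}+\lambda\log(1/h)+\max_{j-n_*\le i<j}B_i\Big).
$$

*Proof.* Put $\tau_k=2^kh$. Choose $k_0$ with $\tau_{k_0}\in(c_*/2,c_*]$, for a small universal $c_*$ fixed below. For small $\delta$ we have $k_0\ge1$. Divide the $n_*=2^{k_0+1}-2$ steps before time $j$ into consecutive blocks of lengths $2^{k_0},\dots,4,2$. Let $B$ denote the maximum in the statement. Define

$$
Z_{j-n_*}=Y_{j-n_*},\qquad Z_{i+1}=\mathcal O_{\zeta_i}\varphi_hZ_i+(0,s_i),
$$

where each shift $s_i$ is determined at the start of its block.

*The shifts.* Consider a block of $\ell=2^k$ steps, put $\tau=\tau_k$, and number its times $0,\dots,\ell$. Let $D_i=X_i-Z_i$ and $\mathsf G(x,v)=(x+hv,v)$. By (2) and $1-\alpha=2h$,

$$
D_{i+1}=\mathsf GD_i-(0,s_i)+r_i+\mathcal O_0e_i,\qquad|r_i|_\tau\le Ch|D_i|_\tau . \tag{16}
$$

Write $D_0=(x,v)$ and $y=2x/\tau+(\frac32+\frac1\ell)v$. Take $s_i=2y/\ell$ on the first half of the block and $s_i=2(v-y)/\ell$ on the second. Then

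$$
\sum_is_i=v,\qquad h\sum_i(\ell-1-i)s_i=x+\tau v .
$$

So if the terms $r_i$ and $e_i$ are dropped, the solution of (16) vanishes at time $\ell$ and is bounded by $C|D_0|_\tau$ throughout. Since $1-\alpha^2\ge2h$,

$$
\sum_i\frac{|s_i|^2}{2(1-\alpha^2)}\le C\,\frac{|D_0|_\tau^2}{\tau}. \tag{17}
$$

*The residual.* Write $\|\cdot\|=(\mathbb E|\cdot|_\tau^2)^{1/2}$. For $i\le\ell$, the map $\mathsf G^i$ has norm at most $2$ with respect to $|\cdot|_\tau$. Also $|\cdot|_\tau\le|\cdot|_h$, and $|\cdot|_\tau$ is within a factor $\sqrt2$ of a Hilbert norm.

Solve (16) by variation of constants. The martingale differences $e_i-b_i$ contribute at most $C\sqrt{\ell h\lambda}=C\sqrt{\tau\lambda}$. The biases contribute at most $C\tau\sqrt B$, and the $r_i$ at most $C\tau\max_i\|D_i\|$. For small $c_*$, it follows first that $\max_i\|D_i\|\le C(\|D_0\|+\sqrt{\tau\lambda}+\tau\sqrt B)$, and then that

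$$
\|D_\ell\|\le C\big(\tau\|D_0\|+\sqrt{\tau\lambda}+\tau\sqrt B\big).
$$

*Summing over blocks.* Let $K_k$ be the value of $\mathbb E|D|_{\tau_k}^2/\tau_k$ at the start of the block of length $2^k$, and let $K_0=h^{-1}\mathbb E|X_j-Z_j|_h^2$. Halving $\tau$ multiplies $|D|_\tau^2/\tau$ by at most $8$. For small $c_*$ we therefore have $K_{k-1}\le\frac12K_k+C(\lambda+\tau_kB)$. Since $K_{k_0}\le Cw_{j-n_*}$,

$$
\sum_{k=0}^{k_0}K_k\le C(w_{j-n_*}+k_0\lambda+B).
$$

*The entropy cost.* The variable $Z_j$ is the output of the ideal chain started from $Y_{j-n_*}\sim\hat\mu$ and driven by the noises $\zeta_i+s_i/\sqrt{1-\alpha^2}$. With independent standard Gaussian noises, this output would have law $\hat\mu$. Given $\mathcal G_i$, the $i$-th shifted noise is Gaussian with identity covariance and mean $s_i/\sqrt{1-\alpha^2}$. Data processing, the chain rule and convexity of relative entropy, together with (17), give

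$$
\mathrm{KL}(\operatorname{law}Z_j\,\|\,\hat\mu)\le C\sum_{k\ge1}K_k .
$$

Taking $Z=Z_j$ in the definition of $\mathcal K_j$ proves the lemma. $\square$

### 4.4 The Mixing Bound

**Lemma 8.** $\mathcal K_n\le C\delta$.

*Proof.* Let $a_j=C_1\kappa^2E\,e^{-jh/(8\kappa)}+\delta$. We prove by induction that

$$
w_j\le a_j,\qquad\kappa^2B_j\le c_0a_j .
$$

The constant $c_0\le1$ is chosen first, then $C_1$, then $\delta$. For $C_1$ large, the first inequality holds at $j=0$ by (13), and the second holds for $j<n_*$ because $B_j\le CE$.

Suppose both hold at $j$. By (12), $\kappa\lambda\le c_0a_j$ when $\delta$ is small. Then (13) gives, for small $c_0$,

$$
w_{j+1}\le\big(e^{-h/(4\kappa)}+Cc_0h/\kappa\big)a_j\le e^{-h/(8\kappa)}a_j\le a_{j+1}.
$$

Now let $j\ge n_*$ and suppose both inequalities hold before time $j$. Since $a_{j-n_*}\le2a_j$, Lemma 7 and (12) give $\mathcal K_j\le Ca_j$. Lemma 6 then gives $\kappa^2B_j\le C\delta^6(1+a_j)$, which is at most $c_0a_j$ for small $\delta$. This completes the induction.

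In particular $\mathcal K_n\le Ca_n$. Finally, $a_n\le C_1\kappa^2E(\kappa E)^{-4}+\delta\le2\delta$ when $A$ is large. $\square$

**Theorem 4.** *There are universal constants $\delta,A>0$ with the following property. Let Assumption A hold, let $E_0\ge0$ and $\varepsilon\in(0,1/2]$, and choose the parameters by (10) and (11). Then for every $\theta$ with $U(\theta)\le E_0$,*

$$
\|P(\theta,\cdot)-\mu\|_{\rm TV}\le\tfrac14,\qquad\|P^k(\theta,\cdot)-\mu\|_{\rm TV}\le\varepsilon\quad\text{for all }k\ge\lceil\log_2(2/\varepsilon)\rceil .
$$

*Put $\bar d=d+E_0+\log(1/\varepsilon)$. One may take $E=O(\bar d\log(2\kappa\bar d))$. Each transition then uses*

$$
O\big(\kappa^{4/3}\,\bar d^{\,1/3}\log^2(2\kappa\bar d)\big)\ \text{gradients}\qquad\text{and}\qquad O\big(\kappa^{4/3}\,\bar d^{\,1/3}\log^3(2\kappa\bar d)\big)\ \text{values of }U .
$$

*Proof.* We prove the first bound for every $\theta\in\mathcal S$, a set that contains $\{U\le E_0\}$.

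*Acceptance.* On the event of Lemma 4, the orbit coincides with $(X_j)$, and Theorem 3 and (12) give $\sum_j|\log\omega(z_j,u_j)|\le C\delta$. From a point with $U\le E$, a Gaussian displacement of scale $\sigma$ changes $U$ by at most $\sigma\sqrt{2E}+\sigma^2d/2\le0.01$ in mean absolute value. Since $1-\min(1,\Omega)\le|\log\Omega|$, the transition returns the position of $X_n$ plus $\sigma\xi'$, except with probability $0.04+C\delta$.

*Accuracy of the proposal.* By Lemma 8, there is a $Z$ whose position has relative entropy at most $C\delta$ with respect to $\mu$. This position is within mean squared distance $C\delta h^3$ of the position of $X_n$. After adding $\sigma\xi'$ to both, their laws differ in total variation by at most

$$
C\sqrt{\delta h^3}/\sigma\le C\sqrt{\delta\lambda}.
$$

By Pinsker's inequality, the smoothed law of the position of $Z$ is within $C\sqrt\delta$ of $\mu*\mathcal N(0,\sigma^2I)$. Translating $\mu$ by $y$ moves it by at most $\frac12\int|y\cdot F|\,d\mu$ in total variation. So this convolution is within $\sigma\sqrt d/2\le0.01$ of $\mu$. Altogether,

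$$
\|P(\theta,\cdot)-\mu\|_{\rm TV}\le0.05+C\sqrt\delta\le\tfrac14 .
$$

*Iteration.* Let $U(\theta)\le E_0$. The final displacement ensures $a(\theta^*,\theta)\le(2\pi\sigma^2)^{-d/2}$. By the symmetry in Theorem 2 and (3), the accepted part of $P(\theta,\cdot)$ is at most $M\mu$, where $M=(\kappa/\sigma^2)^{d/2}e^{E_0}\ge1$. Decomposing at the first acceptance and using invariance gives $P^i(\theta,\mathcal S^c)\le iM\mu(\mathcal S^c)$.

Couple the chain with a stationary copy. Whenever both are in $\mathcal S$, they can be made to meet at the next transition with probability at least $1/2$. Hence, by (3),

$$
\|P^k(\theta,\cdot)-\mu\|_{\rm TV}\le2^{-k}+k^2M(4\kappa)^{d/2}e^{-E/16}.
$$

For $k=\lceil\log_2(2/\varepsilon)\rceil$, condition (10) makes the right side at most $\varepsilon$. The left side is nonincreasing in $k$.

*Cost.* With $E=O(\bar d\log(2\kappa\bar d))$, both $\Lambda$ and $m$ are $O(\log(2\kappa\bar d))$, and $n=O(\kappa^{4/3}E^{1/3}\Lambda^{5/3})$. A transition uses $O(n)$ gradients and $O(mn)$ values of $U$. $\square$

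## 5 A Lower Bound for Gradient-Only Proposals

EBHMC evaluates $U$ inside the orbit. We now show that its one-transition guarantee cannot be obtained at the same cost without doing so.

**Definition 1.** A *gradient-only Metropolis sampler with $N$ queries* is a randomized procedure of the following form. From $\theta$, it makes at most $N$ adaptive queries to $\nabla U$ and produces a proposal $\theta'$ and a factor $r\ge0$. It then accepts with probability $\min(1,re^{U(\theta)-U(\theta')})$. We require

$$
\int\mathbb E_\theta[r\,\phi(\theta')]\,d\theta\le\int\phi(\theta)\,d\theta\qquad\text{for all }\phi\ge0. \tag{18}
$$

In the setting of Theorem 1, $r=p(v'\mid\theta')/p(v\mid\theta)$, and (18) follows from the change of variables $\Psi$. The definition therefore covers MALA, HMC with any deterministic or randomized splitting integrator, and the adjusted Langevin trajectories of [22].

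**Theorem 5.** *There is a universal $c>0$ with the following property. Suppose $k\ge1$ and $2^k\sqrt k\,(N+1)\le c\sqrt d$. For every gradient-only Metropolis sampler with $N$ queries, there are a potential $U\in C^2$ with $\frac12I\preceq\nabla^2U\preceq\frac32I$ and a point $\theta_0$ with $U(\theta_0)-\min U\le d$ such that the law after $k$ transitions from $\theta_0$ is at total variation distance at least $1/2$ from $\mu$.*

*Proof.* We hide a step in the potential between the starting point and the bulk.

Put $s=k+3$. Let $\psi$ be a nonincreasing $C^2$ function that equals $s$ on $(-\infty,0]$, vanishes on $[4\sqrt s,\infty)$, and has $|\psi''|\le1/2$. The quintic interpolant has these properties. For small $c$, the interval $[\sqrt d/2,3\sqrt d/4]$ contains $J\ge\sqrt{d/k}/64$ disjoint intervals of the form $(t,t+4\sqrt s)$.

Choose one of them uniformly at random. Independently draw $\theta_0\sim\mathcal N(0,I)$, and put $\nu=\theta_0/|\theta_0|$. Define

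$$
U_0(\theta)=|\theta|^2/2,\qquad U(\theta)=U_0(\theta)+\psi(\nu\cdot\theta-t).
$$

Then $U$ has the required Hessian bounds, and $\nabla U=\nabla U_0$ outside the slab $\{t<\nu\cdot\theta<t+4\sqrt s\}$.

A small $c$ forces $d$ to be large, so the event $\mathcal A=\{0.9\le|\theta_0|/\sqrt d\le1.1\}$ has probability at least $1/2$. On $\mathcal A$, we have $U(\theta_0)-\min U\le U(\theta_0)=U_0(\theta_0)\le d$.

For each of the $2^k$ patterns of acceptances and rejections, consider the run that uses $\nabla U_0$ and is forced to follow that pattern. Use the same internal randomness in all these runs. Together they contain at most $2^k(N+1)$ query points and proposals, all independent of $t$. The probability that any of them lies in the slab is at most $2^k(N+1)/J\le0.1$.

If none does, the true run coincides with the forced run of its own pattern. Suppose that $\mathcal A$ holds and that a forced run ends at $\theta_k$ with $\nu\cdot\theta_k\le\sqrt d/2$. The conditional probability that the Metropolis tests produce this pattern is at most the product of the ratios of its accepted moves, which is

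$$
e^{-s}\,e^{U_0(\theta_0)-U_0(\theta_k)}\prod_{\text{accepted }i}r_i .
$$

Applying (18) once for each accepted move shows that this expression has mean at most $e^{-s}$. Summing over patterns gives, for the true run,

$$
\Pr\big[\mathcal A,\ \nu\cdot\theta_k\le\sqrt d/2\big]\le0.1+2^ke^{-s}\le0.15 .
$$

Hence for some fixed $\theta_0$ satisfying $\mathcal A$ and some $t$, the chain ends in $\{\nu\cdot\theta\le\sqrt d/2\}$ with probability at most $0.3$. Under $\mu$, this half-space has mass at least $1-e^{s-d/8}\ge0.8$. $\square$

After rescaling, these potentials satisfy Assumption A with $\kappa=3$. Theorem 4 with $E_0=d$ shows that one EBHMC transition, at cost $\tilde O(d^{1/3})$, reaches distance $1/4$ on all of them. Theorem 5 says nothing once $k$ exceeds $\frac12\log_2d$, because the Metropolis tests may then locate the slab by themselves.

## 6 Conclusion & Outlook

The selection probabilities that WALNUTS introduced to restore reversibility can also absorb the energy error. On well-conditioned log-concave targets, this lets a single Metropolis-adjusted chain mix from the mode at cost $\tilde O(d^{1/3})$, with no control of third derivatives. Three questions remain open.

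- **The stationary exponent.** We do not know whether a cold start is possible at cost $d^{1/4}$ by this method. It would require cancelling the $h^4R^2$ remainder in Theorem 3 and sharpening the mixing argument.

- **Condition number and orbit length.** The factor $\kappa^{4/3}$ comes from high friction and synchronous coupling, and we do not claim that it is optimal. Theorem 3 is pointwise, so it also bounds the weights along orbits built by doubling. We have not proved mixing under a U-turn rule.

- **Multiscale targets.** Bisection adapts the time of the kick, while the step size stays fixed. Combining it with step size refinement could extend the cancellation to targets without a global curvature bound.

## References

1. J. M. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. *J. ACM*, 2024.
2. J. M. Altschuler, S. Chewi and M. S. Zhang. Shifted composition IV. Preprint, 2025.
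3. A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.*, 1965.
4. N. Bou-Rabee. Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781.
5. N. Bou-Rabee. Breaking resonance: Square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.
6. N. Bou-Rabee, B. Carpenter, T. S. Kleppe and S. Liu. The within-orbit adaptive leapfrog No-U-Turn Sampler. arXiv:2506.18746.
7. N. Bou-Rabee, B. Carpenter and M. Marsden. GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. Preprint, 2024.
8. N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. *Ann. Appl. Probab.*, 2025.
9. F. Chen, S. Chewi, J. Lu and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
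10. F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
11. Y. Chen, R. Dwivedi, M. J. Wainwright and B. Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: Benefits of multi-step gradients. *JMLR*, 2020.
12. X. Cheng, N. S. Chatterji, P. L. Bartlett and M. I. Jordan. Underdamped Langevin MCMC: A non-asymptotic analysis. *COLT*, 2018.
13. O. F. Christensen, G. O. Roberts and J. S. Rosenthal. Scaling limits for the transient phase of local Metropolis–Hastings algorithms. *JRSS B*, 2005.
14. M. Creutz. Global Monte Carlo algorithms for many-fermion systems. *Phys. Rev. D*, 1988.
15. A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations*, 2012.
16. E. Hairer, R. I. McLachlan and R. D. Skeel. On energy conservation of the simplified Takahashi–Imada method. *ESAIM: M2AN*, 2009.
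17. Y. T. Lee, R. Shen and K. Tian. Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. *COLT*, 2020.
18. Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.
19. S. Livingstone and G. Zanella. The Barker proposal: Combining robustness and efficiency in gradient-based MCMC. *JRSS B*, 2022.
20. S. Oberdörster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.
21. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
22. L. Riou-Durand and J. Vogrinc. Metropolis adjusted Langevin trajectories: A robust alternative to Hamiltonian Monte Carlo. Preprint, 2022.
23. R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
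24. J. I. Siepmann and D. Frenkel. Configurational bias Monte Carlo: A new sampling scheme for flexible chains. *Mol. Phys.*, 1992.
25. J. H. Tran, T. S. Kleppe and N. Bou-Rabee. Locally adaptive step sizes for Hamiltonian Monte Carlo methods. arXiv:2610.16506.
26. K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR*, 2022.
27. G. Zanella. Informed proposals for local MCMC in discrete spaces. *JASA*, 2020.
28. M. S. Zhang, J. M. Altschuler and S. Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.
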